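# Stochastic Averages for a Class of Hybrid Dynamical Systems with Phase-Dependent Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $C^1$ hybrid systems whose flows and jumps both depend on a fast periodic or quasi-periodic phase, and whose average flow returns transversally to the jump set after every jump. We construct an explicit average system that is *stochastic* even when the original system is deterministic. Suppose that the derivative of the time between jumps along the phase, called the twist, is almost everywhere nonzero. Then solutions whose initial state has a density converge in law to those of the average system, over any finite number of jumps. Moreover, recurrence of the average system is inherited on compact sets, up to a set of initial states of vanishing measure. On a bounded trapping region where the twist is nonzero at every phase at which a jump can occur, we obtain infinite-horizon results. For every sufficiently high frequency, almost every solution inherits recurrence, bounds on time averages, and exponential convergence to an invariant subspace. An example shows that neither twist condition can be omitted, and that "almost every" cannot be replaced by "every".

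## I. INTRODUCTION

Averaging replaces a rapidly oscillating system by a time-invariant one that is easier to analyze [1]. It underlies vibrational control, pulse-width modulation, and extremum seeking. The method was extended to deterministic hybrid dynamical systems (HDS) in [2], [3], and to second order in [4]. Poveda [5] extended it to stochastic hybrid dynamical systems (SHDS), whose jumps are driven by independent random inputs.

This literature treats the jumps in one of two ways:

(a) The jumps of the slow state are assumed not to depend on the fast phase, and they are copied unchanged into the average system [2], [4], [5].

(b) The jumps may depend on the fast variables, and the simplified jump map collects all values obtained as those variables range over their domain [3], [6].

Consider, however, a leg that strikes a vibrating floor, or a controller that is reset from a dithered measurement. The outcome of a jump depends on the phase at which it occurs, so (a) does not apply. Option (b) lets an adversary choose the phase at every jump, so a single unfavorable phase can rule out any stability conclusion. Neither option averages the jumps.

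In this paper we show how to average them, for $C^1$ systems whose average flow returns transversally to the jump set. The average system is an SHDS in which the phase at each jump is drawn afresh from an explicit, generally nonuniform, density. The reason is that the phase at one jump changes the time until the next jump by an amount of order one. This changes the next phase by an amount of order $1/\varepsilon$, where $1/\varepsilon$ is the frequency. We call the derivative of that time along the phase the *twist*. The random inputs postulated in [5] can thus be generated by the oscillation itself.

There are three main results.

- Theorem 1 proves convergence in law over finitely many jumps, when the initial state has a density and the twist is almost surely nonzero.
- Theorem 2 shows, under the same kind of twist condition, that recurrence of the average system passes to all initial states in a compact set, except for a subset of small measure.
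- Theorem 3 concerns a bounded trapping region on which the twist has no zeros at the phases where jumps can occur. It gives estimates that hold for all times at a fixed frequency, and hence conclusions for almost every initial state. It can certify convergence of systems whose set-valued average (b) is unstable.

The idea that fast rotation turns a smooth uncertainty into a uniform phase goes back to the method of arbitrary functions of Poincaré and Hopf [7]. Treating *successive* phases as independent is the random phase approximation used in physics [8], [9]. Probabilistic limits of deterministic systems are also known for separatrix crossings [10] and passages through resonance [11]. Closest to our work is that of Blumenthal, De Simoi and Zhang [12]. They prove correlation estimates and a central limit theorem for the standard map with a large parameter, over a number of iterates limited by that parameter.

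From [11], [12] we take the idea, due to Dolgopyat, of following measures carried by curves that are almost parallel to the phase direction. We modify it in two ways. First, we parameterize the image of a curve by the time of the next jump, which removes the singularities caused by grazing. Second, we propagate only upper bounds, and we extend short curves instead of discarding them. This is what allows an infinite horizon.

Section II fixes the notation, and Section III states the model and the results. Two examples follow in Section IV. Section V contains the proofs, and Section VI concludes.

## II. PRELIMINARIES

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with normalized Lebesgue measure $d\theta$. We fix $\omega\in\mathbb R^d$ with rationally independent entries, and write $\partial_\omega=\langle\omega,\nabla_\theta\rangle$. The periodic case is $d=1$, $\omega=1$. For an open set $Z$, we denote by $C_c^+(Z)$ the nonnegative continuous functions with compact support in $Z$, extended by zero.

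We use two classical facts. By Weyl's theorem, if $K$ is compact and $b$ is continuous on $K\times\mathbb T^d$, then
$$\lim_{L\to\infty}\frac1L\int_0^L b(z,\theta+\omega s)\,ds=\int_{\mathbb T^d}b(z,\theta')\,d\theta' \tag{1}$$
uniformly in $(z,\theta)$. By the area formula [13, Sec. 3.3], if $\varrho:\mathbb R\to\mathbb R$ is Lipschitz, $B$ is a Borel set, and $G\ge0$ is Borel, then
$$\int_B G(s)|\varrho'(s)|\,ds=\int_{\mathbb R}\ \sum_{s\in B:\ \varrho(s)=\sigma}G(s)\,d\sigma. \tag{2}$$

### A. Basic Notions on Stochastic Hybrid Dynamical Systems

Following [5], [14], an SHDS with state $\zeta$ has the form
$$\zeta\in C,\quad \dot\zeta=F(\zeta);\qquad\qquad \zeta\in D,\quad \zeta^+=G(\zeta,v^+),\quad v\sim\mu. \tag{3}$$
The $j$-th jump uses the $j$-th element $v_j$ of an i.i.d. sequence with law $\mu$. Sample paths are hybrid arcs $\zeta(t,j)$, indexed by flow time and number of jumps [15]. If $\mu$ is a point mass, then (3) is a deterministic HDS. Throughout, a solution jumps as soon as it reaches $D$.

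## III. MODEL AND MAIN RESULTS

We consider a state $x\in\mathbb R^n$, a phase $\theta\in\mathbb T^d$, and a small parameter $\varepsilon>0$. The continuous-time dynamics are
$$h(x)\ge\varepsilon k(x,\theta):\qquad \dot x=f(x,\theta),\qquad \dot\theta=\omega/\varepsilon, \tag{4a}$$
and the discrete-time dynamics are
$$h(x)\le\varepsilon k(x,\theta):\qquad x^+=g(x,\theta,v^+),\qquad \theta^+=\theta. \tag{4b}$$
The term $\varepsilon k$ allows the jump set to vibrate with a velocity of order one.

The initial condition is $(x_0,\theta_0)$. For $j\ge1$, we denote by $(x_j,\theta_j)$ the state just before the $j$-th jump, and we set $y_j=(x_j,\theta_j,v_j)$.

**Assumption 1.** The functions $f,g,h,k$ are $C^1$, and $\mu$ is supported on a compact set $\mathcal V$. □

All results below include the deterministic case, in which $\mathcal V$ is a single point. We write $\mathcal Y=\mathbb R^n\times\mathbb T^d\times\mathcal V$.

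Let $f_{\rm ave}(x)=\int f(x,\theta)\,d\theta$, and let $\bar\varphi_t$ be its flow. The average speed of approach to the jump set is
$$a(z)=-\langle\nabla h(z),f_{\rm ave}(z)\rangle .$$
Fix a relatively open subset $S$ of $\{h=0\}$ on which $a>0$. Let $\mathcal B$ be the set of points $x$ with $h(x)>0$ whose average trajectory meets $\{h=0\}$, and does so first at a point of $S$. Denote that point by $\pi(x)$ and the corresponding time by $T(x)$.

By the implicit function theorem, $\mathcal B$ is open and $T,\pi$ are $C^1$. Differentiating $T(\bar\varphi_t(x))=T(x)-t$ and $h(\bar\varphi_{T(x)}(x))=0$ gives
$$\langle\nabla T,f_{\rm ave}\rangle=-1,\qquad \nabla h(\pi(x))^\top D\bar\varphi_{T(x)}(x)=a(\pi(x))\,\nabla T(x)^\top . \tag{5}$$

**Assumption 2.** $g(S\times\mathbb T^d\times\mathcal V)\subset\mathcal B$. □

We write $P(y)=\pi(g(y))$ whenever $g(y)\in\mathcal B$.

*Remark 1.* Assumption 2 says that jumps persist. Transversality is required only of the average flow. The oscillating flow may move away from the jump set during part of each cycle, and it may graze the jump set. □

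We next define the law of the phase at a jump.

**Definition 1.** For $z\in S$, the *normalized approach speed* is
$$w(z,\theta)=\frac{\partial_\omega k(z,\theta)-\langle\nabla h(z),f(z,\theta)\rangle}{a(z)} .$$
The *record set* is
$$\mathcal R=\Big\{(z,\theta)\in S\times\mathbb T^d:\ \int_{-\tau}^0w(z,\theta+\omega s)\,ds\ge0\ \text{ for all }\tau\ge0\Big\}.$$
The *record density* is $p=w\,\mathbf 1_{\mathcal R}$. □

*Remark 2.* The function $w(z,\cdot)$ has mean one. A first contact with the jump set can occur only when the gap is smaller than it has ever been, and $\mathcal R$ selects these phases. If $w(z,\cdot)\ge0$, then $p(z,\cdot)=w(z,\cdot)$. If $w(z,\cdot)$ changes sign, some phases are never sampled. □

**Lemma 1.** The function $p$ is upper semicontinuous, and $p(z,\cdot)$ is a probability density on $\mathbb T^d$ for every $z\in S$. □

Every probability kernel between Borel spaces is a measurable function of a uniform variable [16, Lemma 3.22]. Hence there is a Borel map $\Theta$ such that $\Theta(z,u)$ has density $p(z,\cdot)$ when $u$ is uniform on $[0,1]$. For $d=1$, one can take the quantile function.

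**Definition 2.** The *Average SHDS* of (4) is
$$h(\hat x)\ge0,\quad\dot{\hat x}=f_{\rm ave}(\hat x);\qquad\qquad \hat x\in S,\quad \hat x^+=g\big(\hat x,\Theta(\hat x,u^+),v^+\big), \tag{6}$$
where the inputs $u_j$ are i.i.d., uniform on $[0,1]$, and independent of the $v_j$. □

From $x_0\in\mathcal B$, the jumps of (6) form a Markov chain $\hat y_j=(\hat x_j,\hat\theta_j,v_j)$, with
$$\hat x_1=\pi(x_0),\qquad \hat\theta_j\sim p(\hat x_j,\theta)\,d\theta,\qquad \hat x_{j+1}=P(\hat y_j).$$
We write $\mathbb P_z$ and $\mathbb E_z$ for this *average chain* started at $\hat x_1=z$.

**Definition 3.** For $y\in\mathcal Y$ with $g(y)\in\mathcal B$, the *twist* is
$$\chi(y)=\partial_\omega(T\circ g)(y)=\langle\nabla T(g(y)),\partial_\omega g(y)\rangle .$$
We denote by $\mathcal G$ the open subset of $\mathcal Y$ on which $\chi$ is defined and nonzero. □

The first result is the averaging principle.

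**Theorem 1.** Suppose that Assumptions 1–2 hold, and let $N\ge1$. Let $x_0$ be independent of the inputs, with a density that vanishes outside $\mathcal B$. Let $\theta_0$ be nonrandom, possibly depending on $\varepsilon$. Suppose that $\chi(\hat y_j)\ne0$ almost surely for $1\le j<N$.

Then, as $\varepsilon\to0$, the solution of (4) makes at least $N$ jumps with probability tending to one, and
$$(x_0,y_1,\dots,y_N)\ \longrightarrow\ (x_0,\hat y_1,\dots,\hat y_N)\qquad\text{in law}.$$
Moreover, the graph of $x$ up to the $N$-th jump converges in law, in the Hausdorff metric, to that of $\hat x$. □

For the stability results, we fix a compact set $\mathcal X\subset\mathcal B$ of initial states. We measure sets of solutions by
$$\mathbb M=(\text{Lebesgue measure on }\mathcal X)\times(\text{law of the sequence }(v_j)).$$
For a deterministic system, $\mathbb M$ is the volume of a set of initial states.

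**Definition 4.** A bounded open set $\mathcal N\subset\mathbb R^n$ is *trapping* if the compact set $K_{\mathcal N}=\overline{\mathcal N}\cap\{h=0\}$ lies in $S$ and $P(K_{\mathcal N}\times\mathbb T^d\times\mathcal V)\subset\mathcal N$. In this case we write
$$Y_{\mathcal N}=\{(z,\theta,v)\in\mathcal R\times\mathcal V:\ z\in K_{\mathcal N}\}. \qquad\square$$

**Theorem 2.** Suppose that Assumptions 1–2 hold. Let $\mathcal O\subset\mathbb R^n$ be an open set that $\hat x_j$ reaches almost surely from every $z\in S$. Suppose that $\mathbb P_z(\chi(\hat y_1)=0)=0$ for all $z\in S\setminus\mathcal O$.

Then, for each $\rho>0$, there exist $N$ and $\varepsilon^\star>0$ with the following property. For all $\varepsilon\in(0,\varepsilon^\star)$ and all $\theta_0$, outside a set of $\mathbb M$-measure at most $\rho$:

1. $x_j\in\mathcal O$ for some $1\le j\le N$.
2. If, in addition, $\mathcal O$ is trapping, then $x_j\in\mathcal O$ for all $j\ge N$. □

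Under a stronger twist condition, the exceptional set has measure zero at a fixed frequency.

**Theorem 3.** Suppose that Assumptions 1–2 hold. Let $\mathcal N$ be trapping, with $\pi(\mathcal X)\subset\mathcal N$. In each case below there exist $\varepsilon^\star>0$, $c>0$, and $\lambda\in(0,1)$ such that the stated bound holds for all $\varepsilon\in(0,\varepsilon^\star)$, all $\theta_0$, and all $N\ge1$.

1. *(Recurrence.)* Let $\mathcal O$ be an open set that $\hat x_j$ reaches almost surely from every $z\in K_{\mathcal N}$. Suppose that $\chi(y)\ne0$ for every $y=(z,\theta,v)\in Y_{\mathcal N}$ with $z\notin\mathcal O$ and $P(y)\notin\mathcal O$. Then
$$\mathbb M\big(x_1,\dots,x_N\notin\mathcal O\big)\le c\lambda^N .$$

2. *(Time averages.)* Suppose that $\chi\ne0$ on $Y_{\mathcal N}$. Let $b:\mathcal Y\to\mathbb R$ be continuous. Let $b^\star>\int\mathbb E_z[b(\hat y_1)]\,\nu(dz)$ for every invariant probability $\nu$ of the chain $\hat x_j$ on $K_{\mathcal N}$. Then
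$$\mathbb M\Big(\frac1N\sum_{j=1}^N b(y_j)\ge b^\star\Big)\le c\lambda^N .$$

3. *(Exponential convergence.)* Suppose that $\chi\ne0$ on $Y_{\mathcal N}$. Let $x=(\xi,r)$, where the $\xi$-components of $f$ and $g$ vanish at $\xi=0$. Suppose that, for some $\alpha,c_0>0$ and $\lambda_0\in(0,1)$,
$$\mathbb E_z|\hat\xi_j|^\alpha\le c_0\lambda_0^{\,j}\,|\hat\xi_1|^\alpha\qquad\text{for all }z\in K_{\mathcal N},\ j\ge1. \tag{7}$$
Then $\int|\xi_N|\,d\mathbb M\le c\lambda^N$. □

*Remark 3.* Fix $\varepsilon<\varepsilon^\star$ and $\theta_0$. By the Borel–Cantelli lemma, $\mathbb M$-almost every solution, respectively, reaches $\mathcal O$, has upper time average at most $b^\star$, or satisfies $\xi_j\to0$ exponentially. □

*Remark 4.* Condition (7) can be checked with a Lyapunov–Foster function, as in [5, Assumption 3]. It holds with $\alpha=2$ if there is a function $V$, bounded above and below by positive multiples of $|\xi|^2$, that does not increase along the flows of (6) and contracts in expectation by a fixed factor at its jumps. □

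*Remark 5.* Since $\chi$ is a derivative along the phase, it has zeros on $\mathbb T^d$. Item 1 of Theorem 3 allows zeros that lie outside the record set or lead into $\mathcal O$. Items 2 and 3 require all zeros to lie outside the record set, so the oscillation must be strong enough for $w$ to change sign. The first example shows that a sinusoid can achieve this. □

## IV. EXAMPLES

### 1) An Actuator with Phase-Dependent Jamming

We modify the jammed actuator of [5, Sec. IV] so that it has no random input. Let $d=1$, $\omega=1$, and
$$r\le1:\qquad \dot\xi=-\xi,\qquad \dot r=1+A\cos2\pi\theta,$$
$$r\ge1:\qquad \xi^+=\frac{G(\theta)\,\xi}{\sqrt{1+\xi^2}},\qquad r^+=-\beta\cos2\pi\theta .$$
Here $A\ge0$, $\beta\in[0,1)$, and $G>0$ is smooth. With $h=1-r$, $k=0$, and $S=\{r=1\}$, we obtain
$$T=1-r,\qquad w=1+A\cos2\pi\theta,\qquad \chi=-2\pi\beta\sin2\pi\theta .$$
The set $(-R,R)\times(0,2)$ is trapping for every $R>\max G$.

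The phases of the average chain are i.i.d. with density $p$, and
$$|\hat\xi_{j+1}|\le\Gamma(\hat\theta_j)|\hat\xi_j|,\qquad \Gamma(\theta)=G(\theta)e^{-1-\beta\cos2\pi\theta}.$$
We assume that
$$\int p(\theta)\log\Gamma(\theta)\,d\theta<0 . \tag{8}$$
Then $\int p\,\Gamma^\alpha d\theta<1$ for small $\alpha>0$, so (7) holds.

**Convergence for almost every initial state.** Let $A\ge5$ and $\beta>0$. The function $Z(\theta)=\theta+\frac A{2\pi}\sin2\pi\theta$ is a primitive of $w$. Its local maxima are at $\theta_A+\mathbb Z$, where $\theta_A\in(\frac14,\frac12)$ and $\cos2\pi\theta_A=-1/A$. The record phases form the arc $[\theta_*,\theta_A]$, where $Z(\theta_*)=Z(\theta_A)-1$.

Since $Z(\theta_A)>Z(\frac14)>1$ and $Z(0)=0$, we have $\theta_*>0$. The arc therefore lies in $(0,\frac12)$, where $\chi\neq0$. By Theorem 3, for all small $\varepsilon$, the state $\xi$ converges exponentially to zero from almost every point of $\mathcal X$.

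The values of $G$ outside the arc play no role in (8). A uniformly distributed phase would therefore give an incorrect criterion.

**Exceptional solutions exist.** Suppose also that $\Gamma>1$ on some subinterval of the arc, which is compatible with (8). For small $\varepsilon$, the interior of that subinterval contains a phase $\sigma$ for which $i=(1+\beta\cos2\pi\sigma)/\varepsilon$ is an integer.

After a jump at phase $\sigma$, the next jump occurs when $Z$ first reaches $Z(\sigma)+i$. This happens at $\sigma+i$, so all later jumps have phase $\sigma$. Thus $\xi_{j+1}=\Gamma(\sigma)\xi_j/\sqrt{1+\xi_j^2}$, and nonzero solutions do not converge to zero. The origin is then unstable for the set-valued average, and no theorem about all solutions could give the convergence proved above.

**Isolated zeros of the twist invalidate Theorem 3.** Let $A=0$ and $\beta>0$, and suppose that (8) holds with $\Gamma(0)>1$. Now $p=1$, and the twist vanishes only at $\theta=0$ and $\theta=\frac12$. Theorem 1 applies, and so does Theorem 2 with $\mathcal O=\{|\xi|<\delta\}$. The exact phases satisfy
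$$\theta_{j+1}=\theta_j+(1+\beta\cos2\pi\theta_j)/\varepsilon\pmod 1. \tag{9}$$

The derivative of this map vanishes at the point $\sigma_\varepsilon\to0$ given by $\sin2\pi\sigma_\varepsilon=\varepsilon/(2\pi\beta)$. By continuity, $(1+\beta\cos2\pi\sigma_\varepsilon)/\varepsilon$ is an integer along a sequence $\varepsilon\to0$. For these values, $\sigma_\varepsilon$ is an attracting fixed point of (9).

Hence there is $\Gamma_0>1$ such that, for each small $\varepsilon$ in this sequence, a nonempty open set of initial states in $\mathcal X=[1,2]\times[0,\frac12]$ satisfies $\Gamma(\theta_j)\ge\Gamma_0$ for all $j$. These solutions obey
$$|\xi_j|\ge\min\Big\{e^{-1},\sqrt{\Gamma_0^2-1}\Big\}\qquad\text{for all }j\ge1.$$
All three conclusions of Theorem 3 fail, with $\delta$ small in item 1 and $b=|\xi|$ in item 2.

**Without twist, Theorem 1 fails.** If $A=\beta=0$, then $r$ is the periodic timer of [5]. When $1/\varepsilon$ is an integer, all the $\theta_j$ are equal by (9), whereas the $\hat\theta_j$ are independent and uniform.

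### 2) Hopping on a Vibrating Floor

A body with height $q$ and velocity $u$ obeys $\dot q=u$, $\dot u=-1$. The floor has height $\varepsilon k(\theta)$, where $k$ is real-analytic and nonconstant on $\mathbb T^d$. Its velocity is $\partial_\omega k$, and we put $\bar k=\max|\partial_\omega k|$. At an impact,
$$q^+=q,\qquad u^+=-c_1u+(1+c_1)\partial_\omega k(\theta)+c_2,$$
with restitution coefficient $c_1\in[0,1]$ and thrust $c_2>(2+c_1)\bar k$.

The thrust ensures that $u^+>\bar k$, so the body leaves the floor after each impact. For small $\varepsilon$ we may therefore use $h=q+\max\{u,0\}^2$ and $S=\{q=0,\ u<0\}$. Assumptions 1–2 hold, and on $S$,
$$w=1+\partial_\omega k/|u|,\qquad \chi=2(1+c_1)\,\partial_\omega^2k .$$
The twist is analytic and not identically zero, so it is nonzero almost everywhere. Theorem 1 applies for every $N$.

From the second impact on, $|u|>\bar k$, so $p=w$. The limiting impact speeds $s_j=|\hat u_j|$ then follow the Markov chain
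$$s_{j+1}=c_1s_j+(1+c_1)\partial_\omega k(\hat\theta_j)+c_2,\qquad \hat\theta_j\sim\Big(1+\frac{\partial_\omega k(\theta)}{s_j}\Big)d\theta .$$
Weighting the phase by the relative velocity is a standard modeling step for bouncing particles, cf. [9]. Here it is derived from the deterministic dynamics, jointly for any finite number of impacts.

## V. PROOFS

### A. The Average Chain

*Proof of Lemma 1.* The set $\mathcal R$ is closed in $S\times\mathbb T^d$. Dividing its defining inequality by $\tau$ and letting $\tau\to0$ shows that $w\ge0$ on $\mathcal R$. Hence $p$ is nonnegative and upper semicontinuous.

The normalization is an identity of ballot type, cf. [17]. Fix $(z,\theta)$ and put
$$Z(t)=\int_0^tw(z,\theta+\omega s)\,ds,\qquad Z^*(t)=\sup_{s\le t}Z(s).$$
By (1), there is $\tau_0$, independent of $\theta$, such that $Z(t)\ge Z(t-\tau)$ for all $t$ and all $\tau\ge\tau_0$. Thus $0\le Z^*-Z\le\tau_0\max|w(z,\cdot)|$.

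The function $Z^*$ is Lipschitz. Its derivative is zero on $\{Z^*>Z\}$, and it equals $Z'$ almost everywhere on $\{Z^*=Z\}$. The latter set is $\{t:(z,\theta+\omega t)\in\mathcal R\}$. Therefore
$$\int_0^tp(z,\theta+\omega s)\,ds=Z^*(t)-Z^*(0)=Z(t)+O(1).$$
Integrating over $\theta$ gives $t\int p(z,\theta)\,d\theta=t+O(1)$. Now let $t\to\infty$. ∎

**Lemma 2.** If $W$ is bounded and continuous on $\mathcal Y^m$, then $z\mapsto\mathbb E_zW(\hat y_1,\dots,\hat y_m)$ is continuous on $S$.

*Proof.* Under $\mathbb P_z$, the vector $(\hat\theta_j,v_j)_{j\le m}$ has density $D_z=\prod_jp(z_j,\theta_j)$ with respect to $(d\theta\,\mu(dv))^m$, where $z_1=z$ and $z_{j+1}=P(z_j,\theta_j,v_j)$. This density is upper semicontinuous in $z$ and locally uniformly bounded. By dominated convergence, $\int(D_{z'}-D_z)^+\to0$ as $z'\to z$.

Both densities have integral one, so $\int|D_{z'}-D_z|\to0$. The claim follows because each $z_j$ is continuous in $z$. ∎

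### B. A Single Flight

Let $\varphi^\varepsilon_t(x,\theta)$ be the solution of $\dot x=f(x,\theta+\omega t/\varepsilon)$ from $x$, with jumps ignored. Let $J_\varepsilon(x,\theta)\in\mathbb R^n\times\mathbb T^d$ be the point at which the flow from $(x,\theta)$ first meets the jump set. This map is Borel. If there is no such point, we set $F(J_\varepsilon(x,\theta))=0$ for every function $F$.

**Lemma 3.** Let $x$ range over a compact subset of $\mathcal B$, and $\theta$ over $\mathbb T^d$. There is $t_0>0$ such that the following hold uniformly as $\varepsilon\to0$.

(a) $\varphi^\varepsilon_t(x,\theta)\to\bar\varphi_t(x)$ and $D_x\varphi_t^\varepsilon(x,\theta)\to D\bar\varphi_t(x)$ for $0\le t\le T(x)+t_0$.

(b) The flow first meets the jump set at time $T(x)+o(1)$ and at the state $\pi(x)+o(1)$. At that point $h=\varepsilon k$, and the distance from $J_\varepsilon(x,\theta)$ to $\mathcal R$ tends to zero.

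*Proof.* Part (a) is classical averaging. Cut off $f$ outside a bounded neighborhood of the average trajectories. The functions $(\varphi^\varepsilon_t,D_x\varphi^\varepsilon_t)$ are then uniformly Lipschitz in $t$ on bounded intervals, so every sequence of them has a uniformly convergent subsequence. By (1), every limit solves
$$\dot x=f_{\rm ave}(x),\qquad \dot M=Df_{\rm ave}(x)M,$$
where $M(0)$ is the identity matrix. This system has unique solutions, which proves (a).

The assertions in (b) about the time and the state follow from (a) and from $a>0$ on $S$. For the last assertion, use the fast time $s=t/\varepsilon$. The gap $H=h/\varepsilon-k$ along the solution satisfies
$$\frac{dH}{ds}=\langle\nabla h,f\rangle-\partial_\omega k-\varepsilon\langle\nabla_xk,f\rangle. \tag{10}$$
It is positive before the contact time $s_*$ and zero at $s_*$.

Suppose that the contact points converge to $(z,\theta')$ along a sequence $\varepsilon\to0$. For fixed $\tau>0$, integrate (10) over $[s_*-\tau,s_*]$ and pass to the limit. This gives
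$$-a(z)\int_{-\tau}^0w(z,\theta'+\omega s)\,ds\le0 .$$
Thus every limit point lies in $\mathcal R$. ∎

Lemma 3 has the following consequence for a trapping set $\mathcal N$. Suppose that $x_j\in\mathcal N$ and $h(x_j)=\varepsilon k(x_j,\theta_j)$. Then $x_j$ is within $o(1)$ of $K_{\mathcal N}$, so $g(y_j)$ lies in a fixed compact subset of $\mathcal B$. For small $\varepsilon$, the next jump therefore exists, it also satisfies $h=\varepsilon k$, and
$$x_{j+1}=P(y_j)+o(1)\in\mathcal N,\qquad \operatorname{dist}(y_{j+1},Y_{\mathcal N})=o(1). \tag{11}$$
By induction, (11) holds at all later jumps, uniformly in $j$.

### C. Transport of a Curve

Fix a compact set $K\subset S$, and let $K^\circ$ be its interior relative to $S$. Fix also $L\ge1$ and a continuous function $\tilde p>p$ on $K\times\mathbb T^d$.

A *flat curve at* $z\in K$ is a map $X:[0,L]\to\mathbb R^n$ that has Lipschitz constant at most $\sqrt\varepsilon$ and satisfies $|X(s)-z|\le\sqrt\varepsilon$. For a Borel function $F\ge0$ on $\mathbb R^n\times\mathbb T^d$, define
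$$\Lambda F(z)=\sup_{X,\theta}\ \frac1L\int_0^L\tilde p(z,\theta+\omega s)\,F(X(s),\theta+\omega s)\,ds .$$
The supremum is over all flat curves at $z$ and all $\theta\in\mathbb T^d$. The map $\Lambda$ is monotone, subadditive, and positively homogeneous.

The next lemma is the main estimate. Its constants do not depend on $F$, which is why it can be iterated indefinitely.

**Lemma 4.** Let $\eta>0$. Let $Q$ be a compact set of pairs $(x^\circ,e)\in\mathcal B\times\mathbb R^n$ with $\pi(x^\circ)\in K^\circ$ and $\langle\nabla T(x^\circ),e\rangle\ne0$. There is $\kappa>0$ such that, for each $\ell\in(0,1]$, the following holds for all sufficiently small $\varepsilon$.

Let $(x^\circ,e)\in Q$, $\theta\in\mathbb T^d$, and $\iota\in\{0,1\}$. Let $\gamma:[0,\ell]\to\mathbb R^n$ be Lipschitz, with $|\gamma-x^\circ|\le\kappa$ and $|\gamma'-e|\le\kappa$ almost everywhere. Then, for every Borel $F\ge0$,
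$$\int_0^\ell F\big(J_\varepsilon(\gamma(\sigma),\theta+\iota\omega\sigma)\big)\,d\sigma\ \le\ (1+\eta)\,\ell\sup_{z'\in K,\ |z'-\pi(x^\circ)|\le\eta}\Lambda F(z'). \tag{12}$$

*Proof.* Put $z=\pi(x^\circ)$ and $\chi_0=\langle\nabla T(x^\circ),e\rangle$. Both $|\chi_0|$ and $a(z)$ are bounded away from zero on $Q$. In this proof, $o(1)$ denotes quantities that are uniformly as small as we wish when $\kappa$ and $\varepsilon$ are small. Constants $C$ do not depend on $\kappa$, $\ell$, or $\varepsilon$.

*Step 1: The contact equation.* Consider the solution that starts from $\gamma(\sigma)$ at fast time $\iota\sigma$, with jumps ignored. At fast time $s$, its phase is $\theta+\omega s$ and its state is
$$x(\sigma,s)=\varphi^\varepsilon_{\varepsilon(s-\iota\sigma)}\big(\gamma(\sigma),\theta+\iota\omega\sigma\big).$$
Put
$$H(\sigma,s)=h(x(\sigma,s))/\varepsilon-k(x(\sigma,s),\theta+\omega s),$$
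and let $s(\sigma)$ be the first zero of $H(\sigma,\cdot)$. Let $B$ be the closure of $s([0,\ell])$, and let $I$ be the smallest interval containing $B$.

By Lemma 3, on the rectangle $[0,\ell]\times I$ we have $\varepsilon s=T(x^\circ)+o(1)$ and $x(\sigma,s)=z+o(1)$. For almost every $\sigma$ we also have
$$\partial_\sigma x=D_x\varphi^\varepsilon\cdot\big(\gamma'(\sigma)-\varepsilon\iota f(\gamma(\sigma),\theta+\iota\omega\sigma)\big)=D\bar\varphi_{T(x^\circ)}(x^\circ)\,e+o(1).$$
Hence (5) and (10) give
$$\varepsilon\,\partial_\sigma H=a(z)\chi_0+o(1),\qquad \partial_sH=-a(z)\,w(z,\theta+\omega s)+o(1).$$
It follows that any two zeros $(\sigma_1,s_1)$ and $(\sigma_2,s_2)$ of $H$ in the rectangle satisfy
$$(\chi_0+o(1))(\sigma_2-\sigma_1)=\varepsilon\int_{s_1}^{s_2}\big(w(z,\theta+\omega s)+o(1)\big)\,ds. \tag{13}$$

*Step 2: Parameterization by the contact time.* For each $s\in B$ there is $\varrho(s)\in[0,\ell]$ with $H(\varrho(s),s)=0$, by compactness. By (13), it is unique, and $\varrho$ is $C\varepsilon$-Lipschitz. In particular, $\varrho(s(\sigma))=\sigma$. This step does not require $\partial_sH\ne0$, so it includes grazing contacts.

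The map $X(s)=x(\varrho(s),s)$ is also $C\varepsilon$-Lipschitz on $B$, because $|\partial_\sigma x|\le C$ and $|\partial_sx|\le C\varepsilon$. Extend $\varrho$ and $X$ affinely across the gaps of $B$, and as constants outside $I$. This preserves their Lipschitz constants.

Put $G(s)=F(X(s),\theta+\omega s)$. The left side of (12) equals $\int_0^\ell G(s(\sigma))\,d\sigma$, and (2) gives
$$\int_0^\ell G(s(\sigma))\,d\sigma\le\int_BG(s)|\varrho'(s)|\,ds. \tag{14}$$

*Step 3: Covering by flat curves.* Since $w$ has mean one, (1) shows that for each $\eta'>0$,
$$\int_Iw(z,\theta+\omega s)\,ds\ge(1-\eta')|I|-C_{\eta'} .$$
Apply (13) to the endpoints of $I$, with $\eta'$ small. This gives $|I|\le(1+\eta/2)|\chi_0|\ell/\varepsilon+C$. Once $\varepsilon$ is small relative to $\ell$, the set $B$ is therefore covered by at most
$$(1+\eta)\,\frac{|\chi_0|\,\ell}{\varepsilon L} \tag{15}$$
intervals $I_i$ of length $L$, each containing a point $s_i\in B$.

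We have $|h(X(s_i))|\le C\varepsilon$ and $X(s_i)=z+o(1)$. Also $\nabla h\neq0$ on $K$, and $z$ ranges over a compact subset of $K^\circ$. Hence there is $z_i\in K$ with $|z_i-X(s_i)|\le C\varepsilon$, and so $z_i=z+o(1)$. For small $\varepsilon$, the restriction of $X$ to $I_i$ is a flat curve at $z_i$, up to a shift of its parameter.

*Step 4: The density.* At every non-isolated point of $B$ where $\varrho$ is differentiable, (13) gives
$$|\varrho'(s)|\le\frac{\varepsilon}{|\chi_0|}\big(|w(z,\theta+\omega s)|+o(1)\big).$$
By Lemma 3(b) and continuity, $(z,\theta+\omega s)$ is within $o(1)$ of $\mathcal R\cap(K\times\mathbb T^d)$ for all $s\in B$. On this compact set, $|w|=p<\tilde p$. Since $w$ and $\tilde p$ are uniformly continuous, for small $\kappa$ and $\varepsilon$ we obtain
$$|\varrho'(s)|\le\frac\varepsilon{|\chi_0|}\,\tilde p(z_i,\theta+\omega s)\qquad\text{for almost every }s\in B\cap I_i .$$
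Consequently,
$$\int_{B\cap I_i}G(s)|\varrho'(s)|\,ds\le\frac{\varepsilon L}{|\chi_0|}\,\Lambda F(z_i).$$
Summing over $i$ and using (14) and (15) proves (12). ∎

### D. Comparison over One Jump

Being upper semicontinuous, $p$ is the decreasing limit on $K\times\mathbb T^d$ of continuous functions $\tilde p>p$. By Lemma 1 and Dini's theorem, $\int\tilde p(z,\theta)\,d\theta\to1$ uniformly on $K$ along this sequence. Thus $\sup_z\int(\tilde p-p)\,d\theta$ can be made arbitrarily small.

We say that a statement holds *for fine parameters* if it holds when this supremum is small enough, then $L$ is large enough, and then $\varepsilon$ is small enough. Each threshold may depend on the preceding choices. Finitely many such statements hold simultaneously for fine parameters.

For $\psi\in C_c^+(\mathcal G)$, define
$$\mathcal L_\psi F(x,\theta)=\int\psi(x,\theta,v)\,F\big(J_\varepsilon(g(x,\theta,v),\theta)\big)\,\mu(dv),$$
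$$\bar{\mathcal L}_\psi U(z)=\mathbb E_z\big[\psi(\hat y_1)U(\hat x_2)\big].$$
These are weighted one-jump operators for the original system and for the average system.

**Lemma 5.** Let $\eta>0$, and let $U\ge0$ be continuous on $K$. Each of the following holds for fine parameters.

(a) Fix $\psi\in C_c^+(\mathcal G)$ with $P(\operatorname{supp}\psi)\subset K^\circ$. Every Borel $F\ge0$ with $\Lambda F\le U$ on $K$ satisfies
$$\Lambda(\mathcal L_\psi F)\le\bar{\mathcal L}_\psi U+\eta\qquad\text{on }K.$$

(b) Fix $\psi_0\in C_c^+(\mathcal B)$ with $\pi(\operatorname{supp}\psi_0)\subset K^\circ$. Every Borel $F\ge0$ with $\Lambda F\le U$ on $K$ satisfies, for all $\theta_0$,
$$\int\psi_0(x)F(J_\varepsilon(x,\theta_0))\,dx\le\int\psi_0(x)U(\pi(x))\,dx+\eta .$$

(c) Fix a continuous $F\ge0$. Then $\Lambda F(z)\le\int p(z,\theta)F(z,\theta)\,d\theta+\eta$ on $K$.

*Proof.* (a) The function $\Psi=\psi\cdot(U\circ P)$, extended by zero, is uniformly continuous on $\mathcal Y$. Using (1), choose $\tilde p$ and then $L$ so that, for all $z\in K$ and all $\theta$,
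$$\frac1L\int_0^L\!\!\int\tilde p(z,\theta+\omega s)\,\Psi(z,\theta+\omega s,v)\,\mu(dv)\,ds\le\bar{\mathcal L}_\psi U(z)+\frac\eta2. \tag{16}$$

Apply Lemma 4, with a small $\eta'$, to
$$Q=\{(g(y),\partial_\omega g(y)):y\in\operatorname{supp}\psi\}.$$
Split $[0,L]$ into intervals of a small common length $\ell$. Fix $v$, $\theta$, and a flat curve $X$ at $z$, and put $y(s)=(X(s),\theta+\omega s,v)$.

Consider an interval $I$ of the partition that contains a point $s^*$ with $\psi(y(s^*))>0$. The curve $s\mapsto g(y(s))$ has derivative $\partial_\omega g(y(s))+O(\sqrt\varepsilon)$. For small $\ell$ and $\varepsilon$, its restriction to $I$ thus satisfies the hypotheses of Lemma 4, with $\iota=1$ and $(x^\circ,e)=(g,\partial_\omega g)(y(s^*))$. Hence
$$\int_IF\big(J_\varepsilon(g(y(s)),\theta+\omega s)\big)\,ds\le(1+\eta')\,\ell\max_{z'\in K,\ |z'-P(y(s^*))|\le\eta'}U(z').$$

The functions $\tilde p$, $\psi$, $U$, and $\Psi$ are bounded and uniformly continuous. Taking $\eta'$, then $\ell$, and then $\varepsilon$ small, we obtain
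$$\int_I\tilde p(z,\theta+\omega s)\,\psi(y(s))\,F\big(J_\varepsilon(g(y(s)),\theta+\omega s)\big)\,ds\le\int_I\tilde p(z,\theta+\omega s)\,\Psi(z,\theta+\omega s,v)\,ds+\frac{\eta\ell}2 .$$
On the remaining intervals the left side is zero, so the same inequality holds. Sum over the intervals, integrate over $v$, divide by $L$, and use (16).

(b) Cover $\operatorname{supp}\psi_0$ by cubes of a grid with side $\ell$. In each cube, choose $x^\circ\in\operatorname{supp}\psi_0$ and a coordinate vector $e$ with
$$|\langle\nabla T(x^\circ),e\rangle|\ge|\nabla T(x^\circ)|/\sqrt n .$$
By (5), $\nabla T\ne0$, so the set $Q$ of all pairs with these properties is admissible in Lemma 4. For small $\ell$, that lemma applies, with $\iota=0$, to every segment of the cube parallel to $e$.

By Fubini's theorem, the integral of $F(J_\varepsilon(\cdot,\theta_0))$ over the cube is at most $(1+\eta')\ell^n$ times the maximum of $U$ within distance $\eta'$ of $\pi(x^\circ)$. Multiply by the maximum of $\psi_0$ on the cube and sum over the cubes. For small $\eta'$ and $\ell$, the result is within $\eta$ of $\int\psi_0\cdot(U\circ\pi)\,dx$.

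(c) On a flat curve at $z$, we have $F(X(s),\cdot)=F(z,\cdot)+o(1)$ uniformly as $\varepsilon\to0$. The claim follows from (1) and the choice of $\tilde p$. ∎

### E. Proof of Theorem 1

Let $\psi_0\in C_c^+(\mathcal B)$ and $\psi_1,\dots,\psi_{N-1}\in C_c^+(\mathcal G)$. Let $\psi_N\ge0$ be bounded and continuous on $\mathcal Y$. Define
$$\mathcal I_\varepsilon(\psi_0,\dots,\psi_N)=\int\psi_0(x_0)\,\mathbb E\prod_{j=1}^N\psi_j(y_j)\,dx_0,$$
where the product is zero if fewer than $N$ jumps occur. Define $\mathcal I$ in the same way, using $\hat y_j$. We claim that, uniformly in $\theta_0$,
$$\mathcal I_\varepsilon(\psi_0,\dots,\psi_N)\to\mathcal I(\psi_0,\dots,\psi_N). \tag{17}$$
This claim uses only Assumptions 1–2.

*Upper bound.* Choose $K$ so that $K^\circ$ contains $\pi(\operatorname{supp}\psi_0)$ and $P(\operatorname{supp}\psi_j)$ for $1\le j<N$. Put
$$F_N=\int\psi_N\,d\mu,\qquad F_j=\mathcal L_{\psi_j}F_{j+1},$$
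$$U_N(z)=\mathbb E_z\psi_N(\hat y_1)+\eta,\qquad U_j=\bar{\mathcal L}_{\psi_j}U_{j+1}+\eta .$$
The functions $U_j$ are continuous by Lemma 2. For fine parameters, parts (c) and (a) of Lemma 5 give $\Lambda F_j\le U_j$ for $j=N,\dots,1$.

Since $\mathcal I_\varepsilon=\int\psi_0(x)F_1(J_\varepsilon(x,\theta_0))\,dx$, part (b) gives $\mathcal I_\varepsilon\le\mathcal I+C\eta$, with $C$ independent of $\eta$. Thus $\limsup\mathcal I_\varepsilon\le\mathcal I$.

*Lower bound.* We use induction on $N$, the case $N=0$ being trivial. We may assume $\psi_N\le1$. For small $\varepsilon$, Lemma 3 shows that the $N$-th jump exists whenever $\psi_0(x_0)\prod_{j<N}\psi_j(y_j)>0$. Therefore
$$\mathcal I_\varepsilon(\psi_0,\dots,\psi_N)+\mathcal I_\varepsilon(\psi_0,\dots,\psi_{N-1},1-\psi_N)=\mathcal I_\varepsilon(\psi_0,\dots,\psi_{N-1}),$$
and the same identity holds for $\mathcal I$. The right side converges by induction. The upper bound for the second term then gives the lower bound for the first, which proves (17).

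*Conclusion.* By approximation in $L^1$, (17) extends to every nonnegative integrable $\psi_0$ on $\mathcal B$. Linear combinations of product functions are uniformly dense among the compactly supported continuous functions on $\mathcal B\times\mathcal G^{N-1}\times\mathcal Y$. Hence the laws of $(x_0,y_1,\dots,y_N)$, which have mass at most one, converge vaguely on this open set.

By the twist hypothesis, the limit has mass one on this set. The convergence is therefore weak, and the probability of making $N$ jumps tends to one.

Finally, the graph of $x$ up to the $N$-th jump consists of the flights that start at $x_0,g(y_1),\dots,g(y_{N-1})$. By Lemma 3, it converges to the corresponding average graph whenever these points converge to points of $\mathcal B$. The extended continuous mapping theorem completes the proof. ∎

### F. Proof of Theorem 2

Take $\zeta\in C_c^+(\mathcal O)$ and $\psi\in C_c^+(\mathcal G)$, both bounded by one. Put
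$$\Sigma=\sum_{i=1}^N\zeta(x_i)\prod_{1\le j<i}\big(1-\zeta(x_j)\big)\psi(y_j),$$
where terms involving nonexistent jumps are zero. Then $0\le\Sigma\le1$. By (17) with $\psi_0=\mathbf 1_{\mathcal X}$, the integral $\int\Sigma\,d\mathbb M$ converges, uniformly in $\theta_0$, to the same expression for the average chain.

Now let $\zeta\uparrow\mathbf 1_{\mathcal O}$ and $\psi\uparrow\mathbf 1_{\mathcal G}$. By the twist hypothesis and dominated convergence, that expression tends to
$$\int_{\mathcal X}\mathbb P_{\pi(x_0)}\big(\hat x_j\in\mathcal O\text{ for some }j\le N\big)\,dx_0 .$$
As $N\to\infty$, this tends to the volume of $\mathcal X$. We can therefore fix $N$, then $\zeta$ and $\psi$, and then $\varepsilon^\star$, so that $\mathbb M(\Sigma=0)\le\rho$.

If $\Sigma>0$, then $x_i\in\mathcal O$ for some $i\le N$, which proves item 1. This jump ends a flight that starts in the compact set $\mathcal X\cup g(\operatorname{supp}\psi)\subset\mathcal B$. Hence $h(x_i)=\varepsilon k(x_i,\theta_i)$ for small $\varepsilon$, and item 2 follows from (11). ∎

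### G. Proof of Theorem 3

Write $K=K_{\mathcal N}$ and $Y=Y_{\mathcal N}$, and note that $\mathcal N\cap S\subset K^\circ$. For small $\varepsilon$, Lemma 3 and (11) show that every solution from $\mathcal X$ has infinitely many jumps. All of them occur in $\mathcal N$, and $\operatorname{dist}(y_j,Y)=o(1)$ uniformly in $j\ge1$. The average chain started in $K$ satisfies $\hat y_j\in Y$ almost surely.

For a function $W$ of $m$ consecutive jumps, write
$$W_i=W(y_{im+1},\dots,y_{im+m}),\qquad \overline W(z)=\mathbb E_zW(\hat y_1,\dots,\hat y_m).$$

**Lemma 6.** In each case below there are $c>0$ and $\lambda\in(0,1)$ such that the bound holds for all small $\varepsilon$, all $\theta_0$, and all $N$.

(a) Let $W\in C_c^+(\mathcal G^m)$, and suppose that $P$ maps every coordinate of every point of $\operatorname{supp}W$ into $\mathcal N$. If $\max_K\overline W<1$, then
$$\int\prod_{i=0}^{N-1}W_i\,d\mathbb M\le c\lambda^N .$$

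(b) Suppose that $\chi\ne0$ on $Y$. Let $V$ be continuous on a neighborhood of $Y^m$, with $\overline V<0$ on $K$. Then
$$\mathbb M\Big(\sum_{i=0}^{N-1}V_i\ge0\Big)\le c\lambda^N .$$

*Proof.* (a) Using a fine partition of unity, we can bound $W$ from above, with arbitrarily small uniform error, by a finite sum of products $\psi_1(y_1)\cdots\psi_m(y_m)$. Here $\psi_j\in C_c^+(\mathcal G)$ and $P(\operatorname{supp}\psi_j)\subset\mathcal N$. We may thus assume that $W$ is such a sum. Let $\mathcal L_W$ be the corresponding sum of the operators $\mathcal L_{\psi_1}\cdots\mathcal L_{\psi_m}$.

Fix $\lambda\in(\max_K\overline W,1)$. Apply Lemma 5(a) $m$ times to each product, starting from $U=1$ and with $\eta$ small, and use the subadditivity of $\Lambda$. Only finitely many pairs $(\psi,U)$ occur, and they do not depend on $F$. Hence, for one fixed choice of $\tilde p$ and $L$ and for all small $\varepsilon$, every bounded Borel $F\ge0$ satisfies
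$$\sup_K\Lambda(\mathcal L_WF)\le\lambda\sup_K\Lambda F . \tag{18}$$

Iterating (18) gives $\Lambda(\mathcal L_W^N1)\le\lambda^N\max\tilde p$. Moreover,
$$\int\prod_{i=0}^{N-1}W_i\,d\mathbb M=\int_{\mathcal X}(\mathcal L_W^N1)(J_\varepsilon(x_0,\theta_0))\,dx_0 .$$
The bound follows by homogeneity from Lemma 5(b), applied with $U=1$ and a fixed $\psi_0\ge\mathbf 1_{\mathcal X}$.

(b) By Lemma 2, $\overline V\le-\delta$ on $K$ for some $\delta>0$. Since $V$ is bounded on $Y^m$, for small $t>0$ we have
$$\mathbb E_z\,e^{tV(\hat y_1,\dots,\hat y_m)}\le1-t\delta+Ct^2<1\qquad\text{for all }z\in K.$$
Choose $\psi\in C_c^+(\mathcal G)$ equal to one near $Y$ and supported in a small neighborhood of $Y$. Apply (a) to $W=e^{tV}\prod_{j\le m}\psi(y_j)$. For small $\varepsilon$, all the cutoffs equal one along solutions from $\mathcal X$. Markov's inequality gives the claim. ∎

*Proof of item 1.* Let $Y'$ be the compact set of points $y=(z,\theta,v)\in Y$ with $z\notin\mathcal O$ and $P(y)\notin\mathcal O$. By hypothesis, $Y'\subset\mathcal G$. Choose $\psi_m\in C_c^+(\mathcal G)$ that are bounded by one, equal one near $Y'$, satisfy $P(\operatorname{supp}\psi_m)\subset\mathcal N$, and decrease to $\mathbf 1_{Y'}$.

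The functions
$$u_m(z)=\mathbb E_z\prod_{j=1}^m\psi_m(\hat y_j)$$
are continuous and decrease with $m$. For every $i$, their limit is at most $\mathbb P_z(\hat x_1,\dots,\hat x_i\notin\mathcal O)$, so the limit is zero. By Dini's theorem, $\max_Ku_m<1$ for some $m$. Lemma 6(a) therefore applies to $W=\prod_{j\le m}\psi_m(y_j)$.

By (11) and compactness, for small $\varepsilon$ we have $\psi_m(y_j)=1$ whenever $x_j,x_{j+1}\notin\mathcal O$. Hence
$$\mathbb M(x_1,\dots,x_{Nm+1}\notin\mathcal O)\le c\lambda^N .$$
This is the claim, after adjusting $c$ and $\lambda$.

*Proof of item 2.* By Lemma 2, the chain $\hat x_j$ is Feller on the compact set $K$. Its invariant probabilities thus form a nonempty compact set. Choose $b'<b^\star$ that still exceeds $\int\mathbb E_z[b(\hat y_1)]\,\nu(dz)$ for all of them.

There is $m$ such that $\mathbb E_z\sum_{j\le m}b(\hat y_j)<mb'$ for all $z\in K$. Otherwise, choose a point $z_m$ violating this inequality for each $m$. Any weak limit point of the measures $\frac1m\sum_{j\le m}\mathbb P_{z_m}(\hat x_j\in\cdot)$ is invariant and has mean at least $b'$, a contradiction.

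Apply Lemma 6(b) to $V=\sum_{j\le m}(b(y_j)-b')$. If $\sum_{j\le N}b(y_j)\ge Nb^\star$, then the sum of the $V_i$ over the $\lfloor N/m\rfloor$ complete blocks is at least $N(b^\star-b')-C$. This is nonnegative for large $N$, which proves the claim.

*Proof of item 3.* Write the $\xi$-components of $f$ and $g$ as $A_f(x,\theta)\xi$ and $A_g(y)\xi$, with continuous matrices $A_f$ and $A_g$. For $y$ near $Y$, let $M(y)$ be the transition matrix over $[0,T(g(y))]$ of the linear system with coefficient $\int A_f(\bar\varphi_t(g(y)),\theta)\,d\theta$.

The matrix $\Gamma(y)=M(y)A_g(y)$ is continuous in $y$. The argument of Lemma 3, applied to this linear system, gives
$$\hat\xi_{j+1}=\Gamma(\hat y_j)\hat\xi_j,\qquad \xi_{j+1}=\big(\Gamma(y_j)+o(1)\big)\xi_j, \tag{19}$$
uniformly in $j$. Put $\Pi_m=\Gamma(\hat y_m)\cdots\Gamma(\hat y_1)$.

Let $z=(0,r)\in\mathcal N\cap S$. The $\xi$-component of $f_{\rm ave}(z)$ vanishes and $a(z)>0$, so $\nabla_rh(z)\ne0$. For each unit vector $e$, there are therefore points $(te,r_t)\in K$ that tend to $z$ as $t\downarrow0$.

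Apply (7) at these points, divide by $t^\alpha$, and use Lemma 2. This gives $\mathbb E_z|\Pi_me|^\alpha\le c_0\lambda_0^m$. Summing over an orthonormal basis yields $\mathbb E_z\|\Pi_m\|^\alpha\le C\lambda_0^m$. By Jensen's inequality, we can fix $m$ and $\delta>0$ so that the continuous function
$$u(z)=\mathbb E_z\log(\|\Pi_m\|+\delta),\qquad z\in K,$$
is at most $-3$ on $\mathcal N\cap S\cap\{\xi=0\}$.

For $j\ge2$, the point $\hat x_j$ lies in a fixed compact subset of $\mathcal N\cap S$. By (7), $\hat\xi_j\to0$ in probability, uniformly over $z\in K$. Hence $\mathbb E_zu(\hat x_j)\le-2$ for all large $j$, uniformly over $z\in K$. By the Markov property, for large $l$ the function
$$V=\sum_{i=0}^{l-1}\Big(1+\log\big(\|\Gamma(y_{im+m})\cdots\Gamma(y_{im+1})\|+\delta\big)\Big)$$
of $lm$ consecutive jumps satisfies $\overline V<0$ on $K$.

For small $\varepsilon$, the errors in (19) change each product of $m$ matrices by at most $\delta$ in norm. Therefore
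$$|\xi_{Nlm+1}|\le\exp\Big(\sum_{i=0}^{N-1}V_i-Nl\Big)|\xi_1| .$$
By Lemma 6(b), the right side is at most $e^{-Nl}|\xi_1|$ outside a set of $\mathbb M$-measure at most $c\lambda^N$. The $\xi_j$ are uniformly bounded because $x_j\in\mathcal N$, and $|\xi_{j+1}|\le C|\xi_j|$ by (19). Integrating and adjusting $c$ and $\lambda$ proves the claim. ∎

## VI. CONCLUSIONS

For $C^1$ hybrid systems with phase-dependent jumps, transversal average returns, and almost everywhere nonzero twist, the high-frequency limit over finitely many jumps is an explicit SHDS. This holds for initial states with a density, whether or not the original system has random inputs. On trapping regions where the twist has no zeros on the record set, recurrence, bounds on time averages, and exponential convergence pass to almost every solution at every sufficiently high frequency. Lyapunov–Foster methods can therefore certify deterministic systems for which set-valued averaging is inconclusive.

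The results concern compact sets and give no rate in $\varepsilon$, so they do not contain the global theorem of [5] for phase-independent jumps. When the twist has zeros on the record set, the first example shows that Theorem 3 can fail along a sequence of frequencies. We do not know whether its conclusions hold for most frequencies in that case.

## REFERENCES

[1] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[2] A. R. Teel and D. Nešić, "Averaging for a class of hybrid systems," *Dynamics of Continuous, Discrete and Impulsive Systems, Ser. A*, vol. 17, 2010.

[3] W. Wang, A. R. Teel, and D. Nešić, "Analysis for a class of singularly perturbed hybrid systems via averaging," *Automatica*, vol. 48, no. 6, 2012.

[4] M. Abdelgalil and J. I. Poveda, "On Lie-bracket averaging for a class of hybrid dynamical systems with applications to model-free control and optimization," arXiv:2308.15732.

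[5] J. I. Poveda, "Averaging in a class of stochastic hybrid dynamical systems with time-varying flow maps," arXiv:2311.13112, 2023.

[6] J. I. Poveda, "Singularly perturbed stochastic hybrid systems: Stability and recurrence via composite nonsmooth Foster functions," arXiv:2310.09712, 2023.

[7] E. Hopf, "On causality, statistics and probability," *Journal of Mathematics and Physics*, vol. 13, 1934.

[8] M. A. Lieberman and A. J. Lichtenberg, "Stochastic and adiabatic behavior of particles accelerated by periodic forces," *Physical Review A*, vol. 5, 1972.

[9] S. Warr, W. Cooke, R. C. Ball, and J. M. Huntley, "Probability distribution functions for a single-particle vibrating in one dimension: Experimental study and theoretical analysis," *Physica A*, vol. 231, 1996.

[10] A. I. Neishtadt, "Probability phenomena due to separatrix crossing," *Chaos*, vol. 1, 1991.

[11] D. Dolgopyat, *Repulsion from Resonances*, Mémoires de la Société Mathématique de France, no. 128, 2012.

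[12] A. Blumenthal, J. De Simoi, and K. Zhang, "Diffusion limit for a slow-fast standard map," *Communications in Mathematical Physics*, vol. 374, 2020; arXiv:1806.06398.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[14] A. R. Teel, "Lyapunov conditions certifying stability and recurrence for a class of stochastic hybrid systems," *Annual Reviews in Control*, vol. 37, pp. 1–24, 2013.

[15] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[16] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[17] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
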